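# An Approximate Max-Flow Min-Cut Theorem for Power-Controlled Wireless Networks in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give an explicit geometric formula for the order of the max-min throughput of a fixed wireless network with arbitrary node locations in the plane. The model is the SINR threshold model with path loss exponent greater than 2, power control and finitely many modulation schemes. Achievability allows an arbitrarily small fixed margin on the power limit. Our constants depend only on this margin, the exponent and the modulation schemes. We first show that every such network has, within a constant factor, the capacity region of an explicit planar wired network. We then measure each closed curve by its length in units of the distance to the nearest node, counting only the part within about half the transmission range of a node. The least ratio of this length to the traffic crossing the curve gives the throughput, up to a constant times the flow-cut gap of planar graphs. By classical results, that gap is constant for gateway and product traffic, and is $O(\sqrt{\log N})$ for arbitrary traffic among $N$ nodes. By the planar embedding theorem of a 2026 preprint, it is constant for all traffic. The same bounds limit the gain from broadcasting and network coding. Neither power control nor the margin can be dropped.

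**Index Terms**—Capacity, fixed wireless networks, max-flow min-cut, network coding, planar graphs, power control.

## I. INTRODUCTION

Scaling laws in the tradition of Gupta and Kumar [2] describe the capacity of a large, typical wireless network. They say little about a given one. Karnik, Iyer and Rosenberg [1] therefore asked for the max-min throughput of a given set of nodes and flows under additive interference, optimized over topology, routes, schedules, powers and modulations. They sought explicit bounds and an understanding of the structure behind them. Their exact answer is a linear program over the conflict-free sets of links. Their analytical answer is a clique bound, whose accuracy depends on an extended conflict graph that can be exponentially large.

In a wired network, such explicit bounds come from cuts. It is not evident that cuts should suffice for radio. Links crossing different cuts interfere, so the capacities of two cuts need not be available together. Every pair of nodes within range is a potential link, links cross one another freely, and their lengths may span any number of scales. We ask two questions.

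- Q1. Is there a formula in the node locations, the transmission range and the traffic that gives the throughput to within a factor independent of the network?
- Q2. What structure of the network accounts for the formula, and which configuration attains it?

We work in the SINR threshold model with nodes in the plane, path loss exponent $\eta>2$, power control and finitely many modulation schemes. We assume nothing about the density or separation of the nodes, or about the area they occupy. Let $\delta(x)$ be the distance from $x$ to the nearest node, and let $r$ be slightly more than half the transmission range. The formula is

$$\Phi_r=\inf_{\gamma}\ \frac{\displaystyle\int_{\gamma\cap\{\delta<r\}}\frac{ds}{\delta(x)}}{\text{traffic separated by }\gamma},$$

where $\gamma$ ranges over simple closed polygons.

In the following summary, the achievability statements allow the power limit to be raised by an arbitrarily small fixed factor. A "constant" depends only on that factor, on $\eta$ and on the modulation schemes.

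C1. Every wireless network has, within a constant factor, the capacity region of a *planar* graph with unit capacities, built from the node locations and the range (Theorem 3.1). The proof is self-contained and constructs the configuration.

C2. The throughput equals $\Phi_r$ up to a constant times the flow-cut gap of planar graphs (Theorem 3.2). Published results make this a constant factor for gateway and product traffic, and a factor $O(\sqrt{\log N})$ in general. The recent preprint [22] makes it a constant factor for all traffic. The same factors bound the gain from broadcasting and network coding.

C3. The margin and power control are both needed. Without the margin, the min-cut bound can exceed the throughput by a factor $N-1$. With a common transmit power, however large, it can do so by a factor $\Omega(\log\log N)$ (Proposition 4.2).

Section II reviews earlier work, and Section III states the model and the main results. Section IV gives examples, Section V discusses configuration, and Section VI concludes. The proofs are in Section VII.

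## II. RELATED WORK

The closest cut characterization is that of Madan, Shah and Lévêque [3]. For pairwise conflicts and product traffic, they determine the throughput within $O(\log N)$. Their cut quantity is a maximum over all schedules, so it still contains the scheduling problem. Keshavarz-Haddad and Riedi [6] derive geometric upper bounds that reflect topology and demand. Liu, Goeckel and Towsley [7] bound the gain from coding and broadcasting by a constant in random networks, and by $O(\log N)$ in arbitrary ones.

In information-theoretic models, Niesen, Gupta and Shah [4] reduce a randomly placed network with balanced traffic to a tree, within a factor $N^{o(1)}$. Kannan and Viswanath [5] obtain cut characterizations with polylogarithmic gaps for several classes of channels. We do not address those models.

A second line of work gives approximation algorithms. Logarithmic or polylogarithmic ratios for multi-hop problems appear in [8], [23]. Halldórsson and Tonoyan approximate SINR constraints by conflict graphs. With $\Delta$ denoting the diversity of (effective) link lengths, they lose $O(\log^*\Delta)$ for a common rate [9] and $O(\log\log\Delta)$ with rate control [10]. They also show that these losses are unavoidable for their class of conflict graph formulations. We avoid such a loss by choosing the ends of each hop at random. To our knowledge, neither the reduction to a planar network nor a matching explicit cut formula was known for arbitrary placements.

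We borrow several tools.

- The element $ds/\delta$ is the quasihyperbolic length of Gehring and Palka [14], and our planar graph is a Whitney decomposition, as in quadtree meshing [15].
- Random waypoints in nested squares come from oblivious routing on grids [13].
- Lemma 7.1 is a form of the known sparsity of feasible link sets (see, e.g., [12]).
- Lemma 7.4 is due to Vol'berg and Konyagin [16], and our proof follows [17].
- Lemma 7.7 adapts Kesselheim's power assignment [11] to a power limit.

The flow-cut bounds for planar graphs [18]–[22] are quoted without proof.

## III. PROBLEM FORMULATION AND MAIN RESULTS

### A. Assumptions and the Model

Let $X$ be a set of $N\ge2$ nodes in the plane, and let $d_{\min}$ be the least distance between two of them. Write $\delta(x)=\min_{v\in X}|x-v|$, and let $B(x,s)$ be the closed disc of radius $s$ about $x$. Any ordered pair $l=(l_o,l_d)$ of distinct nodes may serve as a link.

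*Radio Parameters:* The gain from $u$ to $v$ is $|u-v|^{-\eta}$ with $\eta>2$, and the noise power is $N_0>0$. There are finitely many modulation schemes, each with a positive data-rate and an SINR threshold. The least threshold is $\beta\ge1$. We normalize the rate of a scheme with this threshold to 1, and denote the largest rate by $c_{\max}$.

In a *slot*, each node $u$ is either silent or sends one signal, using any scheme and any power $P_u\le\bar P$. A silent node $v$ decodes $u$ if

$$\frac{P_u|u-v|^{-\eta}}{N_0+\sum_{u'\neq u}P_{u'}|u'-v|^{-\eta}}$$

is at least the threshold of the scheme that $u$ uses. The sum is over the other transmitters. No usable link is longer than the *range* $R=(\bar P/(\beta N_0))^{1/\eta}$.

*Flows and Throughput:* Flow $f$ has a source $f_s$, a destination $f_d\ne f_s$ and a weight $w_f>0$. Each transmitter addresses one node that decodes it. Slots may be time-shared in any proportions, and flows may be split over any routes. Let $\lambda^*(\bar P)$ be the largest $\lambda$ for which all the rates $\lambda w_f$ can be carried together. Unit weights give the max-min throughput of [1], and varying the weights traces out the whole capacity region.

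*Broadcasting and Coding:* We define $\lambda^{\rm nc}(\bar P)$ as the corresponding supremum when a packet reaches every node that decodes it, and may be any function of its sender's messages and previously decoded packets. Nodes observe only the packets they decode. The choice of transmitters, powers and schemes does not depend on the messages.

*Power Margin:* Fix $0<\varepsilon\le1/10$ and put $r=(1+\varepsilon)R/2$. Define

$$\bar P_\varepsilon=\begin{cases}\bar P&\text{if no distance between nodes lies in }\big((1-\varepsilon)R,\,(1+4\varepsilon)R\big],\\ (1+5\varepsilon)^\eta\bar P&\text{otherwise.}\end{cases}$$

For example, no extra power is used when $R\ge2\operatorname{diam}X$.

Throughout, $C$, $c$ and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are positive and depend only on $\eta,\beta,c_{\max}$ and $\varepsilon$. Their values may change from line to line.

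### B. The Equivalent Planar Network

Put $\delta_0=\min\{d_{\min},r\}/10$ and $h(x)=\max\{\delta(x),\delta_0\}$. The *cells* are the maximal closed dyadic squares $Q$ with $\operatorname{diam}Q\le\varepsilon\min_Qh$. They tile the plane. Since $h$ is 1-Lipschitz and the parent of a cell violates the condition,

$$\tfrac{\varepsilon}{4}h(x)\le\operatorname{diam}Q\le\varepsilon h(x)\qquad(x\in Q).\tag{1}$$

In particular, the diameters of touching cells differ by a factor of at most 4.

The *mesh* $H$ has a vertex for each cell that meets $\{\delta\le r\}$. Two vertices are joined by an undirected edge of unit capacity if their cells share a boundary segment. Thus $H$ is finite and planar, and has bounded degree.

Attach each node $v$ to a cell $Q(v)$ containing it. Let $\lambda_H$ be the largest $\lambda$ such that $H$ can carry $\lambda w_f$ from $Q(f_s)$ to $Q(f_d)$ for all $f$ together.

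***Theorem 3.1:*** In the model of Section III-A, for every placement, power limit and set of flows,

$$\lambda^*(\bar P)\le C\lambda_H\qquad\text{and}\qquad\lambda_H\le C\lambda^*(\bar P_\varepsilon).$$

*Proof:* See Section VII. □

*Remark:* The first inequality says that long and crossing links add at most a constant factor to what a planar network can carry. The second says that interference costs at most a constant factor, even though all scales of the mesh must operate at once. □

### C. The Cut Formula

For a finite union $\gamma$ of line segments avoiding $X$, define its *cost*

$$|\gamma|_r=\int_{\gamma\cap\{\delta<r\}}\frac{ds}{\delta(x)}.$$

If $\gamma$ is a simple closed polygon, let $w(\gamma)$ be the total weight of the flows with exactly one end inside it. Then $\Phi_r$ is the infimum of $|\gamma|_r/w(\gamma)$ over such polygons with $w(\gamma)>0$.

For a vertex set $S$ of $H$, let $e(S)$ be the number of edges leaving $S$, and let $w(S)$ be the weight of the flows it separates. Put $\phi_H=\min_{w(S)>0}e(S)/w(S)$. Since $H$ is planar, $\phi_H\le g\lambda_H$ holds with each of the following values of the *flow-cut gap* $g$.

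- G1. $g=1$ if all flows have the same destination, by the max-flow min-cut theorem.
- G2. $g$ is an absolute constant for product traffic, in which each pair $(u,v)$ has weight $\pi_u\pi_v$ [18].
- G3. $g=O(\sqrt{\log N})$ for all traffic, since there are at most $N$ terminals [19], [20].
- G4. $g$ is an absolute constant for all traffic. The preprint [22] proves that the shortest-path metric of every finite connected planar graph with positive edge lengths embeds in $L_1$ with universally bounded distortion. The flow-cut gap is at most that distortion [21].

***Theorem 3.2:*** In the model of Section III-A, for every placement, power limit and set of flows, and any $g$ with $\phi_H\le g\lambda_H$,

$$\lambda^*(\bar P)\le\lambda^{\rm nc}(\bar P)\le C\,\Phi_r\qquad\text{and}\qquad\Phi_r\le C\,g\,\lambda^*(\bar P_\varepsilon).\tag{2}$$

*Proof:* See Section VII. □

***Corollary 3.1:*** Using G4, for every placement and set of flows,

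$$c\,\lambda^{\rm nc}(\bar P)\le\Phi_r\le C\lambda^*(\bar P_\varepsilon).$$

Thus, up to the power margin, $\Phi_r$ gives the throughput within a constant factor, and broadcasting and network coding gain at most a constant factor over routing.

This is the only one of our results that depends on [22].

Access networks may have several gateways, and are covered by the following variant. Suppose that each non-gateway node $v$ sends at rate $\lambda w_v$, split arbitrarily among the gateways. Let $\Phi_r^{\rm gw}$ be the infimum of $|\partial U|_r/\sum_{v\in U}w_v$ over bounded polygonal regions $U$ that have positive weight, contain no gateway, and have no node on their boundary.

***Proposition 3.1:*** For such traffic, $c\,\lambda^*(\bar P)\le\Phi^{\rm gw}_r\le C\lambda^*(\bar P_\varepsilon)$.

*Proof:* See Section VII. □

## IV. EXAMPLES

### A. The Value of Transmit Power on a Grid

It is proved in [1] that scaling up the powers cannot reduce the throughput. The formula tells how much a higher power limit helps.

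***Proposition 4.1:*** Let $X$ be an $a\times b$ grid with unit spacing, where $a\le b$ and $N=ab$. Let every ordered pair of nodes be a flow of weight $1/N$. For $R\ge3$,

$$\lambda^*(\bar P)=\Theta\!\left(\frac{a+\log\min\{R,b\}}{N}\right).$$

*Proof:* See Section VII. □

On a square grid, raising the range beyond 3 therefore gains only a constant factor. On a line, the throughput grows logarithmically with the range until the range spans the network.

### B. When Cuts Do Not Suffice

For $A\subset X$, let $\operatorname{cap}(A)$ be the largest total rate, in one slot, of links with exactly one end in $A$. Let $\lambda_{\rm cut}$ be the least ratio of $\operatorname{cap}(A)$ to the weight of the flows separated by $A$. This is the min-cut bound computed with exact cut capacities. Lemma 7.3 gives $\lambda^*\le\lambda_{\rm cut}\le C\Phi_r$.

***Proposition 4.2:*** Suppose there is one modulation scheme.

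1) For every $N$, there is a network with $\lambda_{\rm cut}=(N-1)\lambda^*>0$ when both are evaluated at the same power limit.
2) Suppose all transmitters must use a common power $P$. There are arbitrarily large networks with $\lambda_{\rm cut}/\lambda^*=\Omega(\log\log N)$ for all sufficiently large $P$, where both quantities are evaluated under this restriction.

*Proof:* See Section VII. □

## V. PRACTICAL ISSUES: CONFIGURING THE NETWORK

The proof of Theorem 3.1 answers Q2 in three steps. Each cell is assigned a team of nearby nodes that share its relaying load. A static schedule gives constant capacity to every edge of $H$. The flows are then routed on $H$ as on a wired network.

By (1), there are $O(N)$ cells of each size, so $H$ has $O(N\log(2+R/d_{\min}))$ vertices. No conflict-free sets need to be enumerated. Only the routing step involves the traffic. Routing and scheduling separate exactly in [1] when the extended conflict graph is perfect. Here they separate for every placement, at the price of a constant factor and the margin.

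Bounded uncertainty in the gains can be absorbed. Suppose each gain is within a factor $\Gamma$ of $|u-v|^{-\eta}$, and define $R$ with $\Gamma\bar P$ in place of $\bar P$. Lemma 7.1 then holds with an extra factor $\Gamma^2$. A schedule designed for threshold $\Gamma^2\beta$ and noise $N_0/\Gamma$ is valid for all such gains. Both theorems therefore hold with $\bar P_\varepsilon=\Gamma^2(1+5\varepsilon)^\eta\bar P$ and constants that also depend on $\Gamma$.

Our constants are large, and we do not bound frame length or delay. For small networks, the program of [1] remains the way to obtain accurate numbers.

## VI. CONCLUSION

With power control, $\eta>2$, finitely many modulation schemes and a small power margin, a wireless network in the plane is equivalent, within a constant factor, to a planar wired network. Its bottlenecks are closed curves, measured in units of the distance to the nearest node. They determine the throughput up to a constant times the planar flow-cut gap. It remains to find sharp constants, and to find a formula whose accuracy is independent of the modulation schemes.

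## VII. PROOFS

In Lemmas 7.1–7.3 we fix a slot, and call $(u,v)$ a *link of $u$* if $v$ decodes $u$. Since $\beta\ge1$ and $N_0>0$, a node decodes at most one transmitter. Hence each node is an end of links of at most one transmitter.

***Lemma 7.1:*** For $a,t>0$ and any point $x$, at most $2+2(1+2a)^\eta$ transmitters have a link of length at least $t$ with an end in $B(x,at)$.

*Proof:* Choose one such link for each of these transmitters, and write $\ell_i$ for the length of link $i$.

Among the chosen links with sender in the disc, let $i$ have the least power. Any other such link $j$ satisfies $|j_o-i_d|\le(1+2a)\ell_i$. Its interference at $i_d$ is therefore at least $(1+2a)^{-\eta}$ times the signal of $i$. Since $\beta\ge1$, there are at most $(1+2a)^\eta$ such $j$.

Among the chosen links with receiver in the disc, let $i$ have the least received signal. Now $|j_o-i_d|\le(1+2a)\ell_j$, and the same conclusion follows. □

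***Lemma 7.2:*** Put $r_1=(1+3\varepsilon/4)R/2<r$. For each transmitter $u$ there is a random connected set $T_u\subset\{\delta\le r_1\}$, containing $u$ and every node that decodes $u$, with the following property. For every point $x$ and all $0<a\le b/2$,

$$\sum_u\Pr[T_u\cap B(x,a)\ne\emptyset]\le n(x,b)+C\,\frac ab,\tag{3}$$

where $n(x,b)$ is the number of nodes at distance less than $b$ from $x$.

*Proof:* Choose an independent uniform point in every half-open dyadic square. Let $z_j(v)$ be the point chosen in the square of side $2^j$ containing $v$.

For a link $(u,v)$ of length $\ell$, let $2^k\le\varepsilon\ell/4<2^{k+1}$. Draw the segments $[z_{j-1}(u),z_j(u)]$ and $[z_{j-1}(v),z_j(v)]$ for all $j\le k$, and say that they have level $j$. Also draw $[z_k(u),z_k(v)]$, with level $k$. Together with $u$ and $v$, these segments form a path from $u$ to $v$. The path stays within $\sqrt2\,2^k\le3\varepsilon\ell/8$ of $[u,v]$, so $\delta\le r_1$ on it. Let $T_u$ consist of $u$ and the paths of all its links.

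Put $\Lambda=10/\varepsilon$. A segment of level $j$ belongs to a link of length at least $2^j$, and lies within $\Lambda2^j$ of an end of that link.

Suppose $B(x,a)$ contains an end of a link, or meets one of its segments with $\Lambda2^j<b/2$. Then the link has an end at distance less than $b$ from $x$. This accounts for at most $n(x,b)$ transmitters.

Now fix a level with $\Lambda2^j\ge b/2$. A segment of this level can meet the disc only if its link has an end in $B(x,2\Lambda2^j)$. By Lemma 7.1, this confines attention to a fixed set of $O(1)$ transmitters. Each has $O(1)$ distinct segments of level $j$ that can meet the disc, because such a segment is determined by two distinct dyadic squares of side $2^j$ or $2^{j-1}$ within $O(2^j)$ of $x$.

Consider one such segment, and condition on one endpoint, at distance $D$ from $x$. If $D\ge2a$, the segment meets the disc only if its other endpoint falls in a sector of angle $O(a/D)$ and radius $O(2^j)$. This has probability $O(a/D)$, and the same bound is trivial when $D<2a$. Since $\mathbb E[1/D]=O(2^{-j})$, the segment meets the disc with probability $O(a2^{-j})$. Summing over $2^j\ge b/(2\Lambda)$ gives (3). □

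***Lemma 7.3:*** Let $U$ be a bounded polygonal region whose boundary avoids $X$. At most $C|\partial U|_r$ transmitters have a link with exactly one end in $U$.

*Proof:* For each such transmitter $u$, the set $T_u$ always meets $\partial U$. Divide $\partial U$ into segments $\sigma$ of length

$$|\sigma|\le\tfrac12\min\{\operatorname{dist}(\partial U,X),\,r-r_1\}.$$

A segment can be met only if it contains a point $x$ with $\delta(x)\le r_1$. In that case, $\delta<r$ and $\delta\le2\delta(x)$ throughout $\sigma$. Apply (3) with $a=|\sigma|$ and $b=\delta(x)$, so that $n(x,b)=0$. The expected number of sets meeting $\sigma$ is at most $C|\sigma|/\delta(x)\le2C|\sigma|_r$. Sum over $\sigma$. □

*Proof of Theorem 3.1, first inequality:* Cells containing a common point are joined, among themselves, through shared boundary segments. Hence the cells meeting a connected subset of $\{\delta\le r\}$ induce a connected subgraph of $H$.

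In a given slot, route the data of each active link $(u,v)$ from $Q(u)$ to $Q(v)$ through cells that meet $T_u$. For a cell $Q$ and $x\in Q$, apply (3) with $a=\varepsilon h(x)$ and $b=h(x)$. We have $Q\subset B(x,a)$ and $n(x,b)\le1$, so the expected number of routes through $Q$ is $O(1)$.

Averaging over the random sets and over the schedule turns any feasible wireless flow into a flow on $H$ with the same end-to-end rates and edge loads $O(1)$. □

The second inequality requires a way to share the work of a cell among nodes. We use the following weights.

***Lemma 7.4:*** There is a measure $\mu$ on $X$, positive at every node, such that $F(v,s)=\mu(X\cap B(v,s))$ satisfies $F(v,2s)\le C_0F(v,s)$ for all $v\in X$ and $s>0$. The constant $C_0$ is absolute.

*Proof:* Let $\rho_k=2\cdot100^{-k}\operatorname{diam}X$. Choose $X_0\subset X_1\subset\cdots$, where $X_k$ is a maximal subset of $X$ with mutual distances at least $\rho_k$. Then $X_0$ is a single point, and $X_k=X$ for large $k$.

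Give each point of $X_{k+1}$ a nearest point of $X_k$ as its parent. A point has at most $n_0$ children, itself included, for an absolute constant $n_0$. The descendants of a point at level $k$ lie within $2\rho_k$ of it.

Give the root mass 1. Each point passes a fraction $1/n_0$ of its mass to each child other than itself, and keeps the rest. Let $\mu$ be the final distribution.

We claim that points $y,y'\in X_k$ with $|y-y'|\le10\rho_k$ have level-$k$ masses within a factor $n_0$. This is clear if they have the same parent. Otherwise, neither lies in $X_{k-1}$, since it would then be the parent of both. Their masses are therefore in the same ratio as those of their parents. The parents are within $2\rho_{k-1}+10\rho_k\le10\rho_{k-1}$ of each other, so the claim follows by induction.

The lemma is trivial for $s>\rho_0$. Otherwise let $\rho_{k+1}<s\le\rho_k$, and let the level-$k$ ancestor $y$ of $v$ have mass $m$. The nodes of $B(v,2s)$ have boundedly many level-$k$ ancestors, all within $6\rho_k$ of $y$. By the claim, $F(v,2s)$ is at most an absolute constant times $m$. The level-$(k+2)$ ancestor of $v$ has mass at least $m/n_0^2$, and all its descendants lie in $B(v,s)$. Hence $F(v,s)\ge m/n_0^2$. □

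Call $s\in\{2^k:k\in\mathbb Z\}$ *occupied at $v$* if some node is at a distance in $[s/8,2s]$ from $v$.

***Lemma 7.5:*** For every node $v$ and $m>0$, with the sums taken over radii occupied at $v$,

$$\sum_{s:\,F(v,s)\le m}\Big(\frac{F(v,s)}m\Big)^{\eta-2}\le C,\qquad\sum_{s:\,F(v,s)\ge m}\frac m{F(v,s)}\le C.$$

*Proof:* Let $v'$ be a node at distance $d>0$ from $v$. The discs $B(v,d/3)$ and $B(v',d/3)$ are disjoint and lie in $B(v,2d)$. Also,

$$F(v',d/3)\ge C_0^{-2}F(v',4d/3)\ge C_0^{-2}F(v,d/3).$$

Hence $F(v,4s)\ge(1+C_0^{-2})F(v,s/24)$ for every occupied $s$. Along the increasing list of occupied radii, $F(v,\cdot)$ therefore grows by at least this factor every seven steps. Both sums are bounded by geometric series. □

For a vertex $Q$ of $H$, let $x_Q$ minimize $\delta$ on $Q$, and let $y_Q$ be a node nearest to $x_Q$. The *team* of $Q$ is

$$A_Q=X\cap B(y_Q,\operatorname{diam}Q).$$

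Let $\mu_Q$ be the probability distribution on $A_Q$ proportional to $\mu$. Note that $A_{Q(v)}=\{v\}$.

A *hop* is an ordered pair $e=(Q,Q')$ of adjacent vertices of $H$ with $A_Q\ne A_{Q'}$. Put $V_e=A_Q\cup A_{Q'}$ and $m_e=\mu(V_e)$. Let $t_e$ be the least power of two with $t_e\ge\operatorname{diam}V_e$. The *ends* of $e$ are independent random nodes $e_o\sim\mu_Q$ and $e_d\sim\mu_{Q'}$. Let $\pi_e(v,s)$ be the probability that at least one end lies in $B(v,s)$.

***Lemma 7.6:***

1) $\operatorname{diam}V_e\le(1+4\varepsilon)R$.
2) For $s\ge t$, at most $C(s/t)^2$ hops with $t_e=t$ have $V_e$ meeting a given disc of radius $s$.
3) For $u\in V_e$, $\ m_e\le F(u,t_e)\le C\min\{\mu(A_Q),\mu(A_{Q'})\}$.
4) For every node $v$, all $m>0$ and all $s\ge t>0$,

$$\sum_{e:\ t_e\ge s,\ m_e\ge m}\pi_e(v,s)\le\frac{C\,F(v,s)}m,\tag{4}$$

$$\sum_{e:\ t_e\ge t}\pi_e(v,s)\le C\,(s/t)^2.\tag{5}$$

*Proof:* 1) We have $\delta(x_Q)\le r$ and $\operatorname{diam}Q\le\varepsilon r$, and likewise for $Q'$. Every node of $V_e$ is therefore within $(1+2\varepsilon)r$ of any common point of $Q$ and $Q'$. Finally, $2(1+2\varepsilon)r\le(1+4\varepsilon)R$.

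2) By (1), $V_e$ lies within $O(\operatorname{diam}Q)$ of $Q$. Some node belongs to just one of the two teams, and its distance from the center of the other team exceeds $\frac14\operatorname{diam}Q$. Thus $t_e=\Theta(\operatorname{diam}Q)$. The claim follows by comparing areas, since $H$ has bounded degree.

3) The first inequality holds because $V_e\subset B(u,t_e)$. Lemma 7.4 gives $F(u,t_e)\le F(y_Q,2t_e)\le C\mu(A_Q)$, and likewise for $Q'$.

4) Only hops with $V_e\cap B(v,s)\ne\emptyset$ contribute. By 3), each has $\pi_e(v,s)\le CF(v,s)/m_e$. For each value of $t_e\ge s$ there are $O(1)$ contributing hops, and they satisfy $m_e=\Theta(F(v,t_e))$ by 3) and Lemma 7.4. In particular, the hops with $s\le t_e<8s$ contribute $O(F(v,s)/m)$ to (4).

Every node of $V_e$ has another node at a distance in $[t_e/4,t_e]$. So if a contributing hop has $t_e\ge8s$, then $t_e$ is occupied at $v$. The second sum of Lemma 7.5 now gives (4).

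All contributing hops with $t_e\ge s$ have $m_e\ge cF(v,s)$. By (4), they add $O(1)$ to (5). By 2), there are $O((s/t)^2)$ contributing hops with $t\le t_e<s$. □

For two links, or two hops with given ends, let $d(j,i)$ be the least distance between an end of $j$ and an end of $i$.

***Lemma 7.7:*** For $0<\theta<1$ there is $\tau=\tau(\eta,\beta,\theta)\in(0,1)$ with the following property. Let finitely many node-disjoint links be linearly ordered by $\prec$, with lengths satisfying $\beta N_0\ell_j^\eta\le(1-\theta)\hat P$. For $j\prec i$, put $a_{ji}=(\ell_j/d(j,i))^\eta$. Suppose that every link $k$ satisfies

$$\sum_{j\prec k}a_{jk}\le\tau\qquad\text{and}\qquad\sum_{i\succ k}a_{ki}\le\tau.\tag{6}$$

Then there are powers at most $\hat P$ that give every link an SINR of at least $\beta$.

*Proof:* Let $I_j^+$ and $I_j^-$ denote the interference at $j_d$ from later and earlier links. Put $A=4\beta/\theta$. Working from the last link to the first, set

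$$S_j=\frac{\beta N_0}{1-\theta/2}+AI_j^+,\qquad P_j=\ell_j^\eta S_j.$$

By induction and the second sum in (6), $P_j\le(1-\theta/2+A\tau)\hat P$. This is at most $\hat P$ when $A\tau\le\theta/2$.

Substituting the powers into $I_i^-$ gives

$$I_i^-\le\tau S_i+A\sum_kP_k\sum_{j:\ j\prec i,\ j\prec k}\frac{\ell_j^\eta}{|k_o-j_d|^\eta\,|j_o-i_d|^\eta},$$

where $k=i$ is allowed. Both distances in the denominator are at least $\ell_j$, because $\tau<1$. By the triangle inequality, the larger is at least $|k_o-i_d|/3$. The fraction is therefore at most $3^\eta|k_o-i_d|^{-\eta}(a_{ji}+a_{jk})$. The first sum in (6) yields

$$I_i^-\le\tau S_i+2\cdot3^\eta A\tau\,(S_i+I_i^++I_i^-).$$

Since $I_i^+\le S_i/A$, a sufficiently small $\tau$ gives $I_i^-\le S_i/A$. Then

$$\beta(N_0+I_i^++I_i^-)\le(1-\theta/2+\theta/4+\theta/4)S_i=S_i.\qquad\square$$

The next lemma operates all scales of the mesh at once.

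***Lemma 7.8:*** There is a schedule with power limit $\bar P_\varepsilon$ that gives every link $(u,v)$ a capacity of at least

$$c\sum_{\text{hops }(Q,Q')}\mu_Q(u)\,\mu_{Q'}(v).$$

*Proof:* Take $\tau$ from Lemma 7.7 with $\theta=\varepsilon/2$. We shall choose a large power of two $K$, and then a small $p>0$. The implied constants below do not depend on $K$ or $p$.

Order the hops by $\prec$ so that $t_e$ is nondecreasing. Independently for each hop, draw its ends and *call* it with probability $p$. Drop a called hop $j$ if either of the following holds.

- D1. $\sum_{\text{called }i\succ j}(t_j/d(j,i))^\eta>\tau$.
- D2. For some called $i\succ j$, some end $u$ of $i$ and some end $v$ of $j$,

$$|u-v|<Kt_j\max\Big\{1,\frac{m_i}{F(u,|u-v|)}\Big\}.$$

The remaining called hops *survive*. By D2, distinct survivors share no node.

*Step 1: The survivors can transmit together.* The length of a hop is at most $t_j$, so D1 ensures the second bound in (6).

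For the first bound, fix a survivor $i$ and one of its ends $u$. For a power of two $s$, consider the ends $v$ of survivors $j\prec i$ with $s/2<|u-v|\le s$. If there are any, then $s$ is occupied at $u$. Since D2 fails for $j$, and $t_j\le t_i$,

$$\frac{t_j}s\le q_s:=\min\Big\{\frac1K,\ \frac{F(u,s)}{Km_i},\ \frac{t_i}s\Big\}.$$

By Lemma 7.6(2), there are $O((s/t)^2)$ such ends with $t_j=t$. Summing over powers of two $t\le q_ss$, their total contribution to $\sum(t_j/|u-v|)^\eta$ is $O(q_s^{\eta-2})$.

For $s\le t_i$ we have $F(u,s)\le Cm_i$ by Lemma 7.6(3). The first sum of Lemma 7.5 shows that these radii contribute $O(K^{-(\eta-2)})$ in total. For $s>t_i$ we have $q_s\le(t_i/(Ks))^{1/2}$, so these radii contribute $O(K^{-(\eta-2)/2})$. Fix $K$ so large that the total over both ends of $i$ is at most $\tau$.

Discard the survivors whose two ends coincide. By Lemma 7.6(1) and the definition of $\bar P_\varepsilon$, the others have lengths $\ell$ with $\beta N_0\ell^\eta\le(1-\varepsilon/2)\bar P_\varepsilon$. Lemma 7.7 lets them all transmit at rate 1.

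*Step 2: A called hop survives with probability at least $1/2$, whatever its ends.* Condition on $j$ being called and on its ends. By (5), summing over powers of two $s\ge t_j$,

$$\mathbb E\sum_{\text{called }i\succ j}\min\{1,(t_j/d(j,i))^\eta\}\le Cp\sum_s(t_j/s)^{\eta-2}=O(p).$$

By Markov's inequality, D1 has probability $O(p/\tau)$.

For D2, fix an end $v$ of $j$. By (5), the probability that some called $i\succ j$ has an end within $Kt_j$ of $v$ is $O(pK^2)$.

Any other occurrence of D2 at $v$ has $s/2<|u-v|\le s$ for a power of two $s\ge2Kt_j$, and

$$m_i>\frac{|u-v|}{Kt_j}\,F(u,|u-v|).\tag{7}$$

In particular, $F(u,t_i)\ge m_i>F(u,|u-v|)$. Hence $t_i>s/2$, and so $t_i\ge s$. Lemma 7.4 also gives

$$F(u,|u-v|)\ge C_0^{-2}F(u,2s)\ge C_0^{-2}F(v,s).$$

Thus (7) implies $m_i\ge c\,sF(v,s)/(Kt_j)$. By (4), the probability of such an occurrence for a given $s$ is $O(pKt_j/s)$. The sum over $s$ is $O(p)$.

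So $j$ is dropped with probability $O(p(K^2+1/\tau))$. Fix $p$ to make this at most $1/2$.

*Step 3: The schedule.* Time-share the finitely many outcomes according to their probabilities. Hop $(Q,Q')$ survives with ends $(u,v)$ with probability at least $\frac p2\mu_Q(u)\mu_{Q'}(v)$. For a fixed link $(u,v)$, these events are disjoint, since survivors share no node. Their probabilities add, which proves the lemma. □

*Proof of Theorem 3.1, second inequality:* For each distinct team, independently choose one representative with probability proportional to $\mu$. Replace each vertex of a path in $H$ by the representative of its team, and delete consecutive repetitions. A path from $Q(f_s)$ to $Q(f_d)$ becomes a walk from $f_s$ to $f_d$. Edges between cells with the same team need no transmission.

Apply this to a path decomposition of an optimal flow on $H$, and average over the representatives. Each hop carries at most one unit of that flow. The resulting load on link $(u,v)$ is therefore at most $\sum_{\text{hops}}\mu_Q(u)\mu_{Q'}(v)$. By Lemma 7.8, a constant fraction of this flow is feasible with power limit $\bar P_\varepsilon$. □

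***Lemma 7.9:*** For each vertex set $S$ of $H$, there is a finite union $U$ of axis-parallel rectangles such that $\partial U$ avoids $X$, $\ U\cap X=\{v:Q(v)\in S\}$, and $|\partial U|_r\le9\,e(S)$.

*Proof:* Let $D_v$ be the axis-parallel square of side $\delta_0$ centered at node $v$. These squares are disjoint and lie in $\{\delta\le r\}$. By (1), no cell meets two of them. Outside their interiors, $\delta\ge h/2$.

Start with the union of the cells in $S$. Add $D_v$ if $Q(v)\in S$, remove it otherwise, and take the closure. The resulting set $U$ contains the required nodes.

Outside the squares $D_v$, the boundary of $U$ consists of segments between a cell in $S$ and a cell not in $S$. If the second cell is not a vertex of $H$, then $\delta>r$ on the segment and its cost is zero. Otherwise the segment corresponds to an edge leaving $S$, and by (1) its cost is at most $2\varepsilon\le1$.

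The boundary of $D_v$ has cost at most 8. It contributes to $\partial U$ only if $D_v$ meets both a cell in $S$ and a cell outside $S$. In that case, an edge leaving $S$ joins two cells that meet $D_v$. Distinct nodes give distinct edges, so the total cost is at most $9\,e(S)$. □

*Proof of Theorem 3.2:* Routing is a special case of coding, so $\lambda^*\le\lambda^{\rm nc}$.

Fix a simple closed polygon $\gamma$. Given the messages originating on one side, everything observed on that side is determined by the packets decoded across $\gamma$. By Fano's inequality, the message rate into that side is at most the rate of these packets. Adding the two directions and using Lemma 7.3 gives $\lambda^{\rm nc}(\bar P)\,w(\gamma)\le C|\gamma|_r$. This proves the first part of (2).

Now let $S$ attain $\phi_H$, and take $U$ from Lemma 7.9. Its boundary is a plane graph with even degrees. It therefore splits into simple closed polygons $\gamma_1,\dots,\gamma_n$ with no common segments. A generic path between the ends of a flow separated by $U$ crosses $\partial U$ an odd number of times, so some $\gamma_i$ separates that flow. Hence

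$$\Phi_r\,w(S)\le\sum_i\Phi_r\,w(\gamma_i)\le\sum_i|\gamma_i|_r\le9\,e(S).$$

Thus $\Phi_r\le9\phi_H\le9g\lambda_H$, and Theorem 3.1 completes the proof. □

*Proof of Proposition 3.1:* All traffic generated in a region without a gateway must leave it, so Lemma 7.3 gives the first inequality.

For the second, merge the gateway cells of $H$ into one sink. By the max-flow min-cut theorem, $H$ supports the value

$$\min_S\ \frac{e(S)}{\sum_{v:\,Q(v)\in S}w_v},$$

where $S$ ranges over sets of positive weight with no gateway cell. By Lemma 7.9, this value is at least $\Phi_r^{\rm gw}/9$. Decompose the flow according to its source and the gateway it reaches, and apply Theorem 3.1. □

*Proof of Proposition 4.1:* Take $\varepsilon=1/10$, and apply Theorem 3.2 with G2 at the ranges $R$ and $2R/3$. In both cases $r\ge1$ and $r=\Theta(R)$. With $\rho=\min\{r,b\}$, it suffices to show that

$$\Phi_r=\Theta\big((a+\log(1+\rho))/N\big).$$

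For the upper bound, enclose the first $\lfloor b/2\rfloor$ columns, each of $a$ nodes, in a rectangle. Put one side midway between two columns, and the other three at distance $\rho$ from the bounding box of the grid. The first side costs $O(a+\log(1+\rho))$. The others cost zero if $\rho=r$, and $O(1)$ if $\rho=b$. The separated weight is $\Theta(N)$.

For the lower bound, let $\gamma$ have $k$ nodes on its less populated side, where $1\le k\le N/2$. Then $w(\gamma)\le2k$. By the edge-isoperimetric inequality for grids, $\gamma$ meets $\Omega(\min\{a,\sqrt k\})$ unit grid edges.

At such a meeting point $x$, the part of $\gamma$ in $B(x,1/4)$ costs $\Omega(1)$. Indeed, $\delta\le3/4$ in this disc. Either that part has length at least $1/4$, or $\gamma$ lies in the disc and winds around a node, at a cost of at least $2\pi$. The discs for distinct edges have bounded overlap. Hence $|\gamma|_r=\Omega(1+ak/N)$.

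Next, $\gamma$ encloses nodes from at least $kb/N$ columns, so its length is at least $kb/N-1$. After arc length $s$ from $x$, we have $\delta\le s+1/2$. If $k\rho/N\ge2$, integrating over $0\le s\le k\rho/N-1$ gives $|\gamma|_r\ge\log(1+k\rho/N)$. Otherwise the same bound holds up to a constant, since $|\gamma|_r=\Omega(1)$. By concavity, $\log(1+k\rho/N)\ge(k/N)\log(1+\rho)$. Combining the two lower bounds and dividing by $2k$ completes the proof. □

*Proof of Proposition 4.2:* 1) Place $N$ nodes on a line at spacing exactly $R$, with one flow of unit weight from end to end. Only neighbors can communicate, and only while no other node transmits. Thus $\lambda^*=1/(N-1)$ and $\lambda_{\rm cut}=1$.

2) For $j=1,\dots,m$, place a cluster in $[2j,2j+1]\times[0,1]$. Its sources are the points $(2j+x/n_j,\ y/n_j)$ for integers $0\le x,y<n_j$. Each source has a flow of unit weight to a destination at distance $\zeta/n_j$ to its right.

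Since $\eta>2$, we can fix $\zeta\le1/4$ so small that the other sources of a cluster cause interference at most $1/(3\beta)$ times a destination's signal. Set

$$n_1=\big\lceil(6\beta m)^{1/(\eta-2)}\big\rceil,\qquad n_{j+1}=\big\lceil(2mn_j/\zeta)^{\eta/2}\big\rceil+1.$$

Then $\log\log N=O(m)$. Distinct clusters are at distance at least 1, and all distances are at most $2m$.

Suppose a cut separates $W$ flows. At least $W/2$ of them lie in clusters with $n_j^2\ge W/(2m)$. Activate their direct links. At such a destination, the interference from other clusters is at most

$$WP\le2mn_j^2P\le Pn_j^\eta/(3\beta).$$

For large $P$, the noise is also at most $1/(3\beta)$ times the signal. All these links therefore succeed, and $\lambda_{\rm cut}\ge1/2$.

Now take any slot in which some destination receives, and let $j$ be the first cluster containing such a destination. Its signal is at most $P(n_j/\zeta)^\eta$, while every other transmitter causes interference at least $P(2m)^{-\eta}$. The slot thus has at most $1+(2mn_j/\zeta)^\eta$ links. For $j<m$, this is at most $n_{j+1}^2$.

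Consequently, the fractions of destinations receiving in the $m$ clusters sum to at most 2 in every slot. Each fraction has time average at least $\lambda^*$. Hence $\lambda^*\le2/m$, and $\lambda_{\rm cut}/\lambda^*\ge m/4$. □
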